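# The Limits of Optimization via Low-rank Approximation for Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many community detection methods maximize a criterion over all label assignments. Le, Levina and Vershynin proposed to search only the extreme points of the projection of the labels onto the leading eigenvectors. Up to a logarithm, they bounded the loss by $\varepsilon+\delta$, where $\varepsilon$ is the relative spectral distance from the adjacency matrix to a block matrix and $\delta$ is the distance between their leading eigenspaces. We show that the worst-case loss has order exactly $\varepsilon\delta^2$, even when measured from the global maximum, and that additional eigenvectors do not reduce it. Criteria involving community sizes may lose $\delta^2$ unless the all-ones vector is added to the projection. For three or more communities, improving the order $\varepsilon\delta^2$ is NP-hard. For two assortative communities, one minimum cut lowers the loss to $\delta^4$, which is optimal unless SAT has subexponential randomized algorithms. For quadratic forms near a rank-one matrix we also find the sharp constants: $2$ for the search and $2-4/\pi$ for the best polynomial-time method.

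*Keywords:* community detection, spectral methods, modularity, hardness of approximation.

## 1. Introduction

Finding communities in a network often means solving a discrete optimization problem. One observes the adjacency matrix $A$ of an undirected graph on $n$ nodes, chooses a criterion that scores each division of the nodes into $K$ groups, and looks for the best division. We take $K$ to be known and fixed.

The usual criteria depend on a division through a few counts. Encode the division by an $n\times K$ label matrix $S$, with a single one in each row and zeros elsewhere. Let $\lambda$ be the scale of the node degrees, and put
$$O=\frac{S^TAS}{n\lambda},\qquad \nu=\frac{S^T\mathbf 1}{n},\qquad O_k=\sum_lO_{kl},\qquad s=\sum_kO_k .$$
Newman–Girvan modularity [20], the profile likelihoods of the degree-corrected and ordinary block models [14, 8], and the extraction criterion [25] are equivalent to
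$$F_{NG}=\sum_k\Big(\frac{O_{kk}}s-\frac{O_k^2}{s^2}\Big),\qquad F_{DC}=\sum_{k,l}O_{kl}\log\frac{O_{kl}}{O_kO_l},$$
$$F_{BM}=\sum_{k,l}O_{kl}\log\frac{O_{kl}}{\nu_k\nu_l},\qquad F_{EX}=\frac{O_{11}}{\nu_1}-O_1,$$
where empty groups contribute zero.

Le, Levina and Vershynin [17] gave one method for all of these problems. It projects the label matrices onto the leading eigenvectors and evaluates the criterion at the extreme points of the projection, whose number is polynomial in $n$. Their analysis is deterministic and uses two quantities: the distance $\varepsilon\lambda$ from $A$ to a low-rank matrix, and the distance $\delta$ between the two leading eigenspaces. For $K=2$ they show that the output scores at most $O((\varepsilon+\delta)\log n)$ below the true labels, and they bound the fraction of mislabeled nodes by the same quantity. The logarithm is absent for $F_{NG}$ and $F_{EX}$. For $K>2$ they describe the method without a guarantee.

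We determine how far these bounds can be improved, both for this method and for any polynomial-time method. For modularity and the two likelihoods near a balanced assortative planted partition, the worst-case distances from the global maximum have the following orders.

| | Bound in [17], without logarithms | Extreme point search | Best polynomial time |
|---|---|---|---|
| $K=2$ | $\varepsilon+\delta$ | $\varepsilon\delta^2$ | $\delta^4$ |
| $K\ge3$ | none | $\varepsilon\delta^2$ | $\varepsilon\delta^2$ |

The lower bounds for the search are unconditional, and those in the last column rest on standard complexity assumptions. All of them hold on simple regular graphs.

Section 2 gives the upper bounds for a general criterion. Section 3 applies them to the four criteria above, states the lower bounds and the sharp constants, and compares them with earlier work. All proofs are in the Appendix.

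## 2. A general bound for optimization via low-rank approximation

Fix a positive probability vector $\pi\in\mathbb R^K$ and a symmetric nonsingular $K\times K$ matrix $P$ with positive entries. Let $C$ be a label matrix with $n\pi_k$ nodes in community $k$, and set $B=(\lambda/n)CPC^T$. Write $\Pi_A$ and $\Pi_B$ for the projectors onto the $K$ leading eigenvectors, ordered by the absolute values of the eigenvalues.

For $0<\delta\le\varepsilon$, let $\mathcal A(\varepsilon,\delta)$ be the class of symmetric matrices $A$ with nonnegative entries such that, for some $C$,
$$\|A-B\|\le\varepsilon\lambda,\qquad \|\Pi_A-\Pi_B\|\le\delta .$$
Here $\|\cdot\|$ is the spectral norm. By the Davis–Kahan theorem, requiring $\delta\le\varepsilon$ costs at most a constant factor in $\varepsilon$. Algorithms may know every parameter except $C$. In our algorithms we treat eigenvectors and semidefinite programs as computed exactly.

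Put $x_A(S)=(O,\nu)$. For a criterion $F$, define
$$Q_A(S)=F(x_A(S)),\qquad \operatorname{gap}(S)=\max_TQ_A(T)-Q_A(S).$$
Let $d(S,T)$ be the fraction of rows in which $S$ and $T$ differ. A *symmetry* is a permutation of the labels that preserves $F$, and $d_*(S)$ is the minimum of $d(S,C)$ over symmetries applied to $S$. We assume the following.

**(1)** $F$ is twice continuously differentiable near $x_0=x_B(C)$.

**(2)** There is $\gamma>0$ such that $Q_B(S)\le Q_B(C)-\gamma d_*(S)$ for all $n$ and $S$.

**(3)** $\max_S|Q_A(S)-Q_B(S)|\to0$ as $\varepsilon\to0$, uniformly over $\mathcal A(\varepsilon,\delta)$.

Assumption (2) says that the true labels are a sharp maximum of the population criterion. It plays the role of assumptions (3) and (4) of [17]. No convexity is required. We write $(\Gamma_0,b_0)=\nabla F(x_0)$, with $\Gamma_0$ symmetric. Constants denoted by $M$ or implied by $O(\cdot)$, and the meaning of "$\varepsilon$ is small", depend only on $\pi$, $P$ and $F$.

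Let $V$ be a subspace containing the $K$ leading eigenvectors of $A$, with projector $\Pi_V$. Let $\mathcal E(V)$ consist of the label matrices $S$ for which $\Pi_VS$ is an extreme point of the convex hull of all projected label matrices. The method of [17] returns
$$S^*=\operatorname{argmax}\{Q_A(S):S\in\mathcal E(V)\}.$$
If several label matrices have the same projection, any one of them may be kept.

**Theorem 2.1.** *Suppose that (1)–(3) hold, $\varepsilon$ is small and $A\in\mathcal A(\varepsilon,\delta)$. Then $d_*(S^*)\le M\delta^2$ and $\operatorname{gap}(S^*)\le M\delta^2$. If the coordinates of $b_0$ are equal, or if $\mathbf 1\in V$, then*
$$\operatorname{gap}(S^*)\le M\varepsilon\delta^2 .$$

The product arises because only $O(\delta^2n)$ nodes have labels in doubt, and $A/\lambda$ has norm $O(\varepsilon)$ on so small a set. The proof is in Appendix A.

### 2.1 An improvement for two communities

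Given a label matrix $T$, let $(\Gamma,b)=\nabla F(x_A(T))$ and define
$$\ell(S)=\langle\Gamma,O(S)\rangle+\langle b,\nu(S)\rangle,\qquad G=\frac2\lambda AT\Gamma+\mathbf 1b^T. \tag{2.1}$$
The function $\ell$ linearizes $F$, and $G_{ik}$ measures how well label $k$ suits node $i$. Put
$$\kappa=(\Gamma_0)_{11}+(\Gamma_0)_{22}-2(\Gamma_0)_{12}.$$
When $K=2$ and $\kappa>0$, we refine $T=S^*$ in three steps.

1. Let $Z$ contain each node whose entry of $G$ at its current label exceeds its other entry by less than $\gamma/4$.
2. While some $i\notin Z$ has $\sum_{j\in Z}A_{ij}>\tau\lambda$, where $\tau=\gamma/(32\kappa)$, add $i$ to $Z$.
3. Maximize $\ell$ over the label matrices that agree with $T$ outside $Z$.

**Theorem 2.2.** *Suppose that (1)–(3) hold, $K=2$, $\kappa>0$, $\varepsilon$ is small and $A\in\mathcal A(\varepsilon,\delta)$. Then step 3 is a single minimum cut problem, and its solution $\hat S$ satisfies $\operatorname{gap}(\hat S)\le M\delta^4$.*

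Flows have been used before to improve partitions [4], and step 2 follows the peeling argument of [3]. The proof is in Appendix A.

## 3. Applications to community detection

### 3.1 Maximizing the four criteria

Let $\bar d=P\pi$, so that $\lambda\bar d_k$ is the expected degree in community $k$. Put $\tilde P=P-\bar d\bar d^T/(\pi^T\bar d)$.

**Proposition 3.1.** *Assumptions (1)–(3) hold for $F_{DC}$ and $F_{BM}$. They hold for $F_{NG}$ if $\tilde P$ has negative off-diagonal entries, and for $F_{EX}$ if $K=2$ and $P_{11}>P_{12}=P_{22}$.*

The population calculations go back to [8, 25, 26], and Appendix B.1 gives the details.

For $F_{NG}$ and $F_{DC}$ we have $b_0=0$. For $F_{BM}$ we have $b_0=-2\bar d$, and for $F_{EX}$ we have $b_0=(-P_{11},0)^T$. When $K=2$, the number $\kappa$ is positive for $F_{NG}$ and $F_{EX}$, and equals $\log(P_{11}P_{22}/P_{12}^2)$ for both likelihoods.

If $A$ is sampled from the stochastic block model with $\lambda\ge\log n$, then with high probability we may take $\varepsilon=\delta=O(\lambda^{-1/2})$ [18, Theorem 5.2]. The search therefore mislabels a fraction $O(1/\lambda)$ of the nodes, and with $\mathbf 1\in V$ its gap is $O(\lambda^{-3/2})$. For the likelihoods, both bounds in [17] are $O(\lambda^{-1/2}\log n)$.

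### 3.2 Lower bounds for the search

The *planted partition model* has $\pi_k=1/K$ and $P=(1-\rho)J+\rho KI$, where $J$ is the all-ones matrix. In all lower bounds the model parameters are rational, and $c_1>0$ is a constant independent of $n$, $\varepsilon$ and $\delta$.

**Theorem 3.2.** *Let $0<\delta\le\varepsilon$, with $\varepsilon$ small.*

*(a) Consider the planted partition model with $K\ge2$, $0<\rho<1$ and $F\in\{F_{NG},F_{DC},F_{BM}\}$. For every $m\ge K$ there are arbitrarily large simple regular graphs in $\mathcal A(\varepsilon,\delta)$ such that, if $V$ is spanned by $m$ leading eigenvectors, every $S\in\mathcal E(V)$ has $\operatorname{gap}(S)\ge c_1\varepsilon\delta^2$. The constant does not depend on $m$.*

*(b) Suppose that $K=2$, (1)–(3) hold, and the coordinates of $b_0$ differ. There are arbitrarily large simple graphs in $\mathcal A(\varepsilon,\delta)$ such that, if $V$ is spanned by the two leading eigenvectors, every $S\in\mathcal E(V)$ has $\operatorname{gap}(S)\ge c_1\delta^2$.*

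Since the graphs in (a) are regular, using the regularized Laplacian recommended in [17] gives the same subspace. Part (b) shows that the extra condition in Theorem 2.1 is needed. It applies to extraction, and to the block model likelihood whenever the expected degrees differ. See Appendix B.3 for the proof.

### 3.3 Lower bounds for polynomial-time methods

**Theorem 3.3.** *Consider the planted partition model. In each case below there are $c_1,\varepsilon_0>0$ such that, for any fixed $0<\delta\le\varepsilon\le\varepsilon_0$, no polynomial-time algorithm achieves the stated gap on all simple regular graphs in $\mathcal A(\varepsilon,\delta)$.*

*(a) Gap $c_1\varepsilon\delta^2$, for $K\ge3$, $0<\rho<1$ and $F\in\{F_{NG},F_{DC},F_{BM}\}$, unless $\mathrm P=\mathrm{NP}$.*

*(b) Gap $c_1\varepsilon\delta^2$, for $K=2$, $-1<\rho<0$ and $F\in\{F_{DC},F_{BM}\}$, unless $\mathrm P=\mathrm{NP}$.*

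*(c) Gap $c_1\delta^4$, for $K=2$, $0<\rho<1$ and $F\in\{F_{NG},F_{DC},F_{BM}\}$, unless for every $\alpha>0$ SAT formulas of size $v$ can be decided in randomized time $2^{O(v^\alpha)}$.*

Thus the method of [17] has the optimal order in cases (a) and (b), and the refinement of Section 2.1 has the optimal order in case (c).

The proof, in Appendix B.4, places a hard problem on the nodes whose labels are in doubt. In case (c) the edges among these nodes pose only a minimum cut problem. The difficulty then comes from the curvature of $F$, which acts as a balance constraint of strength $\delta^4$.

### 3.4 Sharp constants for rank one

The general setting of [17] also allows entries of both signs. Its simplest instance has $B=cc^T/n$ with $c\in\{-1,1\}^n$, and $Q_A(e)=e^TAe/n$ for $e\in\{-1,1\}^n$. The search returns $\pm\operatorname{sign}(u)$, where $u$ is the leading eigenvector of $A$. In this subsection and its proof, $\pi=3.14\ldots$

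**Theorem 3.4.** *Let $0<\delta\le\varepsilon$, with $\varepsilon$ small. Consider all symmetric $A$ with $\|A-B\|\le\varepsilon$ and $\sin\angle(u,c)\le\delta$.*

*(a) The supremum of $\operatorname{gap}(\operatorname{sign}u)$ lies between $2(\varepsilon-2\delta)\delta^2$ and $2\varepsilon\delta^2$.*

*(b) A randomized polynomial-time algorithm has expected gap at most $(2-4/\pi+O(\sqrt\varepsilon))\,\varepsilon\delta^2$.*

*(c) If $2\delta<\varepsilon$ and $a<2-4/\pi$, achieving gap $a(\varepsilon-2\delta)\delta^2$ is NP-hard.*

Both constants are therefore sharp as $\varepsilon\to0$ and $\delta/\varepsilon\to0$. The proof is in Appendix B.5.

### 3.5 Theoretical comparisons

The guarantees we know for nearly low-rank objectives are of first order. Stevens et al. [23] enumerate candidates for a spectral truncation and obtain an error linear in the perturbation. Algorithms for graphs with few large eigenvalues [6, 13, 5] give additive error $O(\varepsilon)$ for the corresponding cut problems on our class. These results do not assume block structure, and it is this structure that permits third and fourth order. On arbitrary graphs, the additive guarantees for modularity are constants [15, 12].

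A label error of order $\delta^2$ was known for spectral clustering [18] and for the search-free estimator of [17], neither of which optimizes the criterion. For random samples from the block model, spectral methods can have exponentially small label error [1, 24]. Our lower bounds concern the worst case given $\varepsilon$ and $\delta$, and do not apply to such typical samples. Our upper bounds use the eigenvectors of $A$ itself and an ordinary block matrix $B$, whereas [17] also allows other approximate eigenvectors and a degree-corrected $B$.

Several ingredients are borrowed. David and Feige [11] hide a small hard instance inside an expander in their study of planted colorings. The gadget for Theorem 3.3(a) is a version of the reduction from maximum cut to multiterminal cut [10]. Theorem 3.3(c) starts from Khot's quasi-random PCP [16], and Theorem 3.4(c) from the hardness of the little Grothendieck problem [9, 7]. Theorem 3.4(b) uses the rounding of [22] to prove an additive form of Nesterov's $2/\pi$ theorem [19] that allows an arbitrary linear term.

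## Appendix A. Proof of results in Section 2

Rescale so that $\lambda=1$, and put $E=A-B$. For a matrix $X$ with $n$ rows, write $|X|=\|X\|_F/\sqrt n$, and let $X=O(t)$ mean $|X|\le Mt$. If $\Delta=S-T$ and $d=d(S,T)$, then $|\Delta|^2=2d$ and $\Delta^TC/n=O(d)$. Hence
$$\Delta^TA\Delta/n=O(d^2+\varepsilon d). \tag{A.1}$$

Define the $K\times K$ matrix $\Lambda_0=2P\operatorname{diag}(\pi)\Gamma_0+\mathbf 1b_0^T$. Starting from $C$, giving label $k$ to $tn$ nodes of community $a$ changes $Q_B$ by $t((\Lambda_0)_{ak}-(\Lambda_0)_{aa})+O(t^2)$. Assumption (2) therefore gives
$$(\Lambda_0)_{aa}-(\Lambda_0)_{ak}\ge\gamma\qquad(k\ne a). \tag{A.2}$$

**Lemma A.1.** *Fix $L>0$, and let constants depend on $L$. For small $\varepsilon$ the following hold.*

*(a) If $Q_A(S)\ge Q_A(C)-L\delta^2$, then $d_*(S)\le M\delta^2$.*

*(b) Let $d(S,C),d(T,C)\le L\delta^2$, put $\Delta=S-T$, and define $\ell$ and $G$ at $T$ by (2.1). Then*
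$$Q_A(S)-Q_A(T)=\ell(S)-\ell(T)+O(\delta^4)=\langle G,\Delta\rangle/n+O(\varepsilon\delta^2).$$
*Moreover, $(\Gamma,b)=(\Gamma_0,b_0)+O(\varepsilon)$, and $G=C\Lambda+O(\delta)$ with $\Lambda=\Lambda_0+O(\varepsilon)$.*

*Proof.* Since $\Pi_A$ commutes with $A$ and $\Pi_BC=C$,
$$(I-\Pi_B)EC=(I-\Pi_B)AC=(\Pi_A-\Pi_B)AC+A(\Pi_B-\Pi_A)C=O(\delta).$$
Consequently
$$EC=CE_0+O(\delta),\qquad E_0=(C^TC)^{-1}C^TEC=O(\varepsilon). \tag{A.3}$$
With $d=d(S,C)$, it follows that
$$x_A(S)-x_A(C)=x_B(S)-x_B(C)+O(\varepsilon d+\delta\sqrt d). \tag{A.4}$$
We also have $x_B(S)-x_B(C)=O(d)$ and $x_A(C)=x_0+O(\varepsilon)$.

(a) Apply a symmetry so that $d=d_*(S)$. By (2) and (3), $d\to0$ as $\varepsilon\to0$, so all these points lie where $F$ is smooth. There $F(x+v)-F(x)$ is $M$-Lipschitz in $v$ and $M\|v\|$-Lipschitz in $x$. Thus (A.4) and (2) give
$$-L\delta^2\le Q_A(S)-Q_A(C)\le-\gamma d+M(\varepsilon d+\delta\sqrt d),$$
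which implies $d\le M\delta^2$.

(b) By (A.4), $x_A(S)-x_A(T)=O(\delta^2)$, and Taylor's formula gives the first equality. The second follows from (A.1) and the identity
$$\ell(S)-\ell(T)=\langle G,\Delta\rangle/n+\langle\Gamma,\Delta^TA\Delta\rangle/n. \tag{A.5}$$
The remaining claims follow from $x_A(T)=x_0+O(\varepsilon)$, $AT=AC+O(\delta)$ and (A.3). ∎

*Proof of Theorem 2.1.* If the coordinates of $b_0$ are equal, subtract a multiple of $\sum_k\nu_k$ from $F$, so that $b_0=0$. By Lemma A.1(a) there is a global maximizer $T$ with $d(T,C)\le M\delta^2$. Define $G$ at $T$.

Weyl's inequality gives $\|A(I-\Pi_A)\|\le\varepsilon$, so
$$|(I-\Pi_V)AT|\le|(I-\Pi_A)AT|\le\varepsilon|(I-\Pi_A)T|\le M\varepsilon\delta .$$
Also $|(I-\Pi_V)\mathbf 1|\le\delta$, because $\Pi_B\mathbf 1=\mathbf 1$. Thus $r=|G-\Pi_VG|$ is always $O(\delta)$. It is $O(\varepsilon\delta)$ if $\mathbf 1\in V$, and also if $b_0=0$, since then $b=O(\varepsilon)$.

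A linear function on a polytope attains its maximum at an extreme point. Hence some $S\in\mathcal E(V)$ maximizes $\langle G,\Pi_VS\rangle=\langle\Pi_VG,S\rangle$ over all label matrices. This $S$ selects a largest entry in each row of $\Pi_VG=C\Lambda+O(\delta)$. By (A.2), wherever $S$ differs from $C$, the row of $\Pi_VG-C\Lambda$ has norm at least $\gamma/4$. Therefore $d(S,C)\le M\delta^2$.

Since $\langle\Pi_VG,S-T\rangle\ge0$,
$$\langle G,S-T\rangle/n\ge-r|S-T|\ge-Mr\delta .$$
Lemma A.1(b) gives $\operatorname{gap}(S^*)\le\operatorname{gap}(S)\le M(r\delta+\varepsilon\delta^2)$. Lemma A.1(a) then bounds $d_*(S^*)$. ∎

*Proof of Theorem 2.2.* The algorithm commutes with symmetries, so we may assume $d(T,C)\le M\delta^2$. Put $\kappa_T=\Gamma_{11}+\Gamma_{22}-2\Gamma_{12}$, which lies in $(0,2\kappa)$ for small $\varepsilon$. Since $O_{kk}=O_k-O_{12}$, the function $\ell(S)$ is an affine function of $S$ minus $\kappa_TO_{12}(S)$. As $A$ is nonnegative, maximizing it with some labels fixed is a minimum $s$–$t$ cut problem [21].

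Let $Z_0$ be the set from step 1. Each of its nodes is mislabeled by $T$ or has a row of $G-C\Lambda$ of norm at least $\gamma/8$. Hence $\#Z_0\le M\delta^2n$. If $Z_0$ is empty, so is $Z$. Otherwise, suppose that step 2 reaches a set $Z'$ of size $2\#Z_0$. Then
$$\tau\,\#Z_0\le\mathbf 1_{Z'}^TA\mathbf 1_{Z'}\le2(\varepsilon+M\delta^2)\,\#Z_0,$$
which is impossible for small $\varepsilon$. Thus $\#Z\le M\delta^2n$, and $d(\hat S,C)\le M\delta^2$.

Take a global maximizer $S$ with $d(S,C)\le M\delta^2$. Split $S-T=\Delta_1+\Delta_2$ into its rows inside and outside $Z$, and let $\Delta_2$ have $d_2n$ nonzero rows. By (A.5),
$$\ell(S)-\ell(T+\Delta_1)=\frac{\langle G,\Delta_2\rangle+2\langle\Gamma,\Delta_2^TA\Delta_1\rangle+\langle\Gamma,\Delta_2^TA\Delta_2\rangle}{n}.$$
Step 1, step 2 and (A.1) bound the three terms in turn, and their sum is at most $d_2(-\gamma/4+4\kappa\tau+M\varepsilon)\le0$. So $\ell(\hat S)\ge\ell(S)$. Applying Lemma A.1(b) to $S$ and to $\hat S$ finishes the proof. ∎

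## Appendix B. Proof of results in Section 3

### B.1 Proof of results in Section 3.1

Assumption (1) is clear. Assumption (3) holds for $F_{NG}$ and $F_{DC}$ by uniform continuity. For the other two criteria, write $F_{BM}=\sum O_{kl}\log O_{kl}-2\sum O_k\log\nu_k$. Replacing $B$ by $A$ changes $O_k$ by at most $\varepsilon\sqrt{\nu_k}$ and $O_{11}$ by at most $\varepsilon\nu_1$, which gives (3).

For (2), put $R=S^TC/n$. Then $Q_B=F(RPR^T,R\mathbf 1)$ is continuous on the polytope of nonnegative matrices with column sums $\pi$. By compactness it suffices to check two things: the maximizers are the images of $\operatorname{diag}(\pi)$ under symmetries, and moving mass from community $a$ to a label $k\ne a$ has a negative derivative there.

*The likelihoods.* The log-sum inequality gives $Q_B(S)\le Q_B(C)$. If equality holds and two communities share a label, the corresponding rows of $P$ are proportional. This contradicts nonsingularity. The derivatives for $F_{BM}$ and $F_{DC}$ are
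$$-2\sum_j\pi_j\Big(P_{aj}\log\frac{P_{aj}}{P_{kj}}-P_{aj}+P_{kj}\Big)\quad\text{and}\quad-2\sum_j\pi_jP_{aj}\log\frac{P_{aj}/\bar d_a}{P_{kj}/\bar d_k}.$$
Both are negative multiples of nonzero Kullback–Leibler divergences.

*Modularity.* Let $r_a$ be column $a$ of $R$ divided by $\pi_a$. Since $\tilde P\pi=0$,
$$Q_B=s^{-1}\sum_{a<j}|\tilde P_{aj}|\,\pi_a\pi_j\|r_a-r_j\|^2 .$$
Both properties follow from $\|r_a-r_j\|^2\le\|r_a\|^2+\|r_j\|^2\le2$, with equality throughout only for distinct coordinate vectors.

*Extraction.* Both properties can be read from $Q_B=(P_{11}-P_{12})R_{11}\big(R_{11}/(R_{11}+R_{12})-\pi_1\big)$. ∎

### B.2 A family of graphs

We first turn weighted matrices into simple graphs.

**Lemma B.1.** *Let $W$ be a symmetric nonnegative $N\times N$ matrix, and let $D$ be a positive integer with $DW$ integral. Let $q$ be a prime exceeding all entries of $DW$, and put $p=q^2(q+1)$ and $\lambda=Dq^2$. In time polynomial in $N$ and $q$ one can construct a simple graph on $N$ groups of $p$ nodes such that*
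$$A/\lambda=W\otimes J_p/p+R,\qquad\|R\|\le q^{-1/2}\|W\|,$$
*where $R$ annihilates every vector that is constant on each group.*

*Proof.* For $t\in\mathbb F_q$, let $M_t$ be the zero-one matrix on $\mathbb F_q^2$ that joins $(x,x')$ to $(y,y')$ when $xy+x'+y'=t$. These matrices are symmetric, have disjoint supports, and have row sums $q$. Counting common neighbors gives $M_t^2=qI+J-I_q\otimes J_q$, so $M_t$ has norm at most $\sqrt q$ on $\mathbf 1^\perp$.

The matrix $L_t=M_t\otimes(J_{q+1}-I)$ therefore has zero diagonal, row sums $q^2$, and norm at most $q^{3/2}$ on $\mathbf 1^\perp$. Let block $(i,j)$ of $A$ be $\sum_{0\le t<DW_{ij}}L_t$. The corresponding block of $R$ annihilates constants and has norm at most $q^{-1/2}W_{ij}$. ∎

Now consider the planted partition model. On a $\lambda$-regular graph $O_k=\nu_k$, so $F_{BM}=F_{DC}$, and we may take $F$ to be $F_{NG}$ or $F_{DC}$. These depend only on $O$. By symmetry, $\Gamma_0$ equals $(\kappa/2)I$ plus a multiple of $J$. In all our cases $\kappa$ has the sign of $\rho$.

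An *instance* on a set $Z$ of size $z$ is a pair of rational matrices $(H,h)$. Here $H$ is $z\times z$, symmetric and nonnegative, with row sums at most one. The matrix $h$ is $z\times K$, with entries in $[-1,1]$ and zero row sums. For a $z\times K$ matrix $X$ whose rows are probability vectors, put
$$\Phi(X)=\big(\operatorname{tr}X^THX+2\langle h,X\rangle\big)/z .$$

Decreasing $\varepsilon$ and $\delta$ slightly, assume they are rational. Let $\sigma=c_0\delta^2$, where $c_0$ is a small rational constant, and let $0<\eta\le\varepsilon/8$ be rational. Put $N=z/\sigma$ and $N_0=(1-\sigma)N/K$. We may assume that $N_0$ and $z/K$ are integers. Indeed, replacing $H$ by $H\otimes J_j/j$ and repeating the rows of $h$ multiplies $z$ by $j$ and preserves the range of $\Phi$.

Add to $Z$ a total of $K$ *cores*, each of size $N_0$. Set
$$Y_{ik}=\frac{1-\eta(H\mathbf 1)_i}{K}+\eta h_{ik},\qquad t_k=\frac1{N_0}\sum_{i\in Z}Y_{ik}=O(\sigma),$$
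and define the symmetric matrix
$$W_{ij}=\begin{cases}\eta H_{ij},& i,j\in Z,\\[2pt] Y_{ik}/N_0,& i\in Z,\ j\in\text{core }k,\\[2pt] \dfrac{(1-\rho)/K+(\rho-t_k-\varepsilon/4)1_{k=l}}{N_0}+\dfrac\varepsilon4\,1_{i=j},& i\in\text{core }k,\ j\in\text{core }l.\end{cases}$$
Its rows sum to one, and its entries are nonnegative for small $\varepsilon$. Let $A$ be the regular graph given by Lemma B.1. Let $C$ give label $k$ to core $k$ and split $Z$ equally among the labels.

Extend $X$ to $\bar X$ by giving the cores their true labels, and put $Q(X)=F(\bar X^TW\bar X/N)$.

**Lemma B.2.** *Let $c_0$ and $\varepsilon$ be small, and let $q$ exceed a constant depending on $\varepsilon$ and $\delta$.*

*(a) $A\in\mathcal A(\varepsilon,\delta)$.*

*(b) $|\max_SQ_A(S)-\max_XQ(X)|\le\sigma^3$. If $\operatorname{gap}(S)\le\delta^2$, then after a permutation of labels $Q_A(S)\le Q(X)+\sigma^3$, where $X$ lists the averages of $S$ over the groups indexed by $Z$.*

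*(c) For an efficiently computable $Q_0$ that does not depend on $X$,*
$$Q(X)=Q_0+\tfrac\kappa2\eta\sigma\,\Phi(X)+O(\sigma^2). \tag{B.1}$$
*If $K=2$, $\rho>0$ and $\eta=\sigma$, then for another such $Q_0$ and a constant $\beta>0$,*
$$Q(X)=Q_0+\sigma^2\big(\tfrac\kappa2\Phi(X)-\beta\bar x^2\big)+O(\sigma^3),\qquad\bar x=\frac1z\sum_{i\in Z}(X_{i1}-X_{i2}). \tag{B.2}$$

*Proof.* (a) Work first on $N$ nodes, with $B=CPC^T/N$. Let $\Pi_0$ average a vector within each core. Up to a matrix of Frobenius norm $O(\sqrt\sigma)$, the difference $W-B$ equals $\eta H\oplus\frac\varepsilon4(I-\Pi_0)$. Hence
$$\|W-B\|\le\varepsilon/4+M\sqrt\sigma\le\varepsilon/2,\qquad\|(W-B)\Pi_B\|\le M\sqrt\sigma .$$
Multiply $B=W\Pi_B-(W-B)\Pi_B$ on the left by $I-\Pi_W$. This gives
$$|\rho|\,\|(I-\Pi_W)\Pi_B\|\le\varepsilon\|(I-\Pi_W)\Pi_B\|+M\sqrt\sigma .$$
The two projectors have equal rank, so $\|\Pi_W-\Pi_B\|\le M\sqrt\sigma\le\delta$. For $q^{-1/2}<\varepsilon/4$, Lemma B.1 gives $\Pi_A=\Pi_W\otimes J_p/p$, and (a) follows.

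(b) Let $X'$ list the averages of $S$ over all $N$ groups. By Lemma B.1 and uniform continuity, $Q_A(S)-F(X'^TWX'/N)\to0$ uniformly as $q\to\infty$. Every $\bar X$ is entrywise within $1/p$ of such a matrix of averages. Hence $\max Q_A\ge\max Q-\sigma^3$.

If $\operatorname{gap}(S)\le\delta^2$, Lemma A.1(a) lets us assume $d(S,C)\le M\delta^2$. Move along the segment from $X'$ to $\bar X$, which changes only core rows. At a point $X''$ of the segment, the gradient of $F(X''^TWX''/N)$ is $2WX''\Gamma/N$, with $\Gamma=\Gamma_0+O(\varepsilon)$.

A core row of $W$ is within $O(\varepsilon)$ of the same row of $B$ in $\ell_1$ norm. So for a node of core $a$, the row of $2WX''\Gamma$ is within $O(\varepsilon)$ of row $a$ of $\Lambda_0$. By (A.2), the objective does not decrease along the segment. This proves the second claim, and applying it to a maximizer completes the first.

(c) The matrix $O=\bar X^TW\bar X/N$ equals $P/K^2+O(\sigma)$, and its entries sum to one. The definition of $W$ gives exactly $\operatorname{tr}O=\text{const}+\eta\sigma\Phi(X)$. Taylor's formula at $P/K^2$ yields (B.1).

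For $K=2$, put $u=2\operatorname{tr}O-1$ and $\mu=\sigma\bar x$. Since $W\mathbf 1=\mathbf 1$,
$$O=\frac14\begin{pmatrix}1+u+2\mu&1-u\\1-u&1+u-2\mu\end{pmatrix}.$$
Thus $F(O)=\Psi(u,\mu)$, where $\Psi$ is smooth near $(\rho,0)$ and even in $\mu$. At $(\rho,0)$ we have $\partial_u\Psi=\kappa/4$ and $\partial_\mu^2\Psi=-2\beta$. Here $\beta=1/2$ for $F_{NG}$ and $\beta=\rho/(1+\rho)$ for $F_{DC}$. When $\eta=\sigma$, we have $u=u_0+2\sigma^2\Phi(X)$ for a constant $u_0=\rho+O(\sigma)$. Expanding at $(u_0,0)$ gives (B.2). ∎

### B.3 Proof of results in Section 3.2

Both parts use the following observation. *If no coordinate vanishes identically on $V$, then each $S\in\mathcal E(V)$ selects the unique largest entry in every row of some matrix $G$ with columns in $V$.* Indeed, choose $G$ so that $\Pi_VS$ is the only maximizer of $\langle G,\cdot\rangle$ on the polytope. A tie in row $i$ would let us change label $i$ without changing $\Pi_VS$, and then coordinate $i$ would vanish on $V$.

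*Proof of Theorem 3.2(a).* Take $\eta=\varepsilon/8$ and divide $Z$ into four equal cells. Let $H$ be a perfect matching that joins cell 1 to cell 2 and cell 3 to cell 4. Let row $i$ of $h$ be $(a_i,-a_i,0,\dots,0)$, where $a$ takes the values $\frac23,-\frac13,-\frac23,\frac13$ on the four cells.

For a label matrix, $\Phi$ is the average over matched pairs of the two selected entries of $h$, plus one if the two labels agree. A pair in cells 1 and 2 scores $4/3$ if both labels are 1, and at most 1 otherwise. The same holds for cells 3 and 4 with label 2. Thus the cell labels $(1,1,2,2)$ give $\Phi=4/3$, and every other labeling that is constant on cells gives $\Phi\le7/6$.

We next describe $V$. The vectors supported on the cores and summing to zero on each core are eigenvectors of $W$ with eigenvalue $\varepsilon/4$. Their orthogonal complement $V_1$ contains $\mathbb R^Z$ with codimension $K$. On $\mathbb R^Z$ we have $\|Wx\|\le(\eta+M\sqrt\sigma)\|x\|$, and $\eta+M\sqrt\sigma<\varepsilon/4$ for small $c_0$. So the $K$ leading eigenvectors lie in $V_1$, and the next $KN_0-K$ vanish on $Z$. Choose $z$ with $KN_0\ge m$. Since $q^{-1/2}<\varepsilon/4$, the $m$ leading eigenvectors of $A$ are such vectors, repeated on each group.

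The matrix $W$ is invariant under the involution that exchanges cores 1 and 2, cells 1 and 3, and cells 2 and 4. We may take each of the $K$ leading eigenvectors to be even or odd under it. At most one is odd, because the odd vectors supported on $Z$ have codimension one among the odd vectors of $V_1$.

A leading eigenvector $v$ with eigenvalue $\mu$ and core values $\bar v_k$ satisfies
$$(\mu I-\eta H)v_Z=\frac{1-\eta}{K}\Big(\sum_k\bar v_k\Big)\mathbf 1+\eta(\bar v_1-\bar v_2)a .$$
Since $H\mathbf 1=\mathbf 1$ and $H^2=I$, the even ones are constant on $Z$, and the odd one is proportional there to $w=a+(\eta/\mu)Ha$. Every vector of $V$ is therefore an affine function of $w$ on $Z$. The vector $w$ is constant on cells and increases in the cell order $3,2,4,1$.

As $\mathbf 1\in V$, the observation applies. Each $S\in\mathcal E(V)$ is constant on cells. Its labels cannot alternate as $k,l,k,l$ in the order above, because the difference of two columns of $G$ is monotone in $w$. This excludes $(1,1,2,2)$ under every permutation of labels. By Lemma B.2, either $\operatorname{gap}(S)>\delta^2$ or
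$$\operatorname{gap}(S)\ge\kappa\eta\sigma/12-M\sigma^2\ge c_1\varepsilon\delta^2 .\qquad∎$$

*Proof of Theorem 3.2(b).* Suppose $(b_0)_2>(b_0)_1$; the other case is the same with the communities exchanged. On $N$ nodes, take a subset $Z$ of community 1 of size $\sigma N$, with $\sigma=c_0\delta^2$ as before. Let $\Theta$ be diagonal, equal to a small rational constant $t>0$ on $Z$ and to one elsewhere. Apply Lemma B.1, with $q$ large, to $W=\Theta CPC^T\Theta/N$. Since $\|W-CPC^T/N\|\le M\sqrt\sigma$, the Davis–Kahan theorem gives $A\in\mathcal A(\varepsilon,\delta)$ for small $c_0$.

The space $V$ is spanned by the columns of $\Theta C$, repeated on each group. By the observation, each $S\in\mathcal E(V)$ is constant on each community. If $\operatorname{gap}(S)\le\delta^2$, Lemma A.1(a) forces $S=C$ up to a symmetry.

At $T=C$, the rows of the matrix (2.1) over $Z$ equal $b_0^T+O(t+\varepsilon)$. By Lemma A.1(b), giving these nodes label 2 increases $Q_A$ by
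$$\sigma\big((b_0)_2-(b_0)_1+O(t+\varepsilon)\big)+O(\varepsilon\delta^2).$$
This is at least $c_1\delta^2$ for small $t$ and $\varepsilon$. ∎

### B.4 Proof of results in Section 3.3

In each reduction the entries of $W$ have a common denominator of polynomial size, so $A$ can be built in polynomial time. Evaluating $Q_A$ at the output of an algorithm estimates $\max Q_A$ to within that algorithm's gap.

For (a) and (b), take $\eta=\varepsilon/8$. By Lemma B.2, gap $c_1\varepsilon\delta^2$ determines $\max\Phi$ in case (a), and $\min\Phi$ in case (b), to within $O(c_1+\varepsilon)$. Maximum cut on cubic graphs is APX-hard [2]. So for some $c_2>0$ it is NP-hard to estimate the maximum cut $\mathrm{mc}$ of a cubic graph on $v$ vertices to within $c_2v$. It remains to express $\mathrm{mc}/v$ through $\Phi$.

*Proof of Theorem 3.3(a).* Give each vertex of the cubic graph the list of labels $\{1,2\}$. For each ordered pair $(i,j)$ of adjacent vertices, create a path $i,w,w',j$, where the new vertices $w$ and $w'$ have lists $\{2,3\}$ and $\{3,1\}$. The union of these paths has $z=7v$ vertices and maximum degree 6. Let $H$ be its adjacency matrix divided by 6, and put $h_{ik}=1_{k\in\mathrm{list}(i)}-2/K$.

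Since $H$ has zero diagonal, $\Phi$ is affine in each row and attains its maximum at a label matrix. Up to a known additive constant, $3z\Phi$ is then the number of edges whose ends agree, plus six times the number of vertices labeled from their lists. Moving a label into its list cannot lower this sum, so we may assume that all lists are respected.

Given the labels of $i$ and $j$, the largest possible number of agreeing edges on the path $i,w,w',j$ is two if these labels are $(2,1)$, and one otherwise. The optimal number of agreeing edges is therefore $3v+\mathrm{mc}$. Hence $\max\Phi=\text{const}+\mathrm{mc}/(21v)$. ∎

*Proof of Theorem 3.3(b).* Let $H$ be the adjacency matrix of the cubic graph divided by 3, and let $h=0$. Again $\Phi$ is affine in each row, and $\min\Phi=1-2\,\mathrm{mc}/(3v)$. ∎

For (c) we use the quasi-random PCP of [16] in the following form.

**Theorem (Khot).** *For every small $\alpha>0$ there are an integer $r$, constants $p_1>p_0$, and a bounded-error randomized reduction running in time $2^{O(v^\alpha)}$. It maps a SAT formula of size $v$ to a list of $r$-tuples from a set $\Omega$ of even size, such that each coordinate of a uniformly chosen tuple is uniform on $\Omega$. If the formula is satisfiable, some subset with half the elements of $\Omega$ contains at least a fraction $p_1$ of the tuples. Otherwise every such subset contains at most a fraction $p_0$.*

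Here $\Omega$ indexes the bits of the proof and the tuples are the verifier's queries. The constants $p_1$ and $p_0$ are close to $2^{1-r}$ and $2^{-r}$.

*Proof of Theorem 3.3(c).* Fix a small $\alpha$ for which SAT has no randomized $2^{O(v^\alpha)}$-time algorithm. Let $\zeta<1/2$ be a small rational number. Let $Z$ consist of equal blocks $Z_\omega$ for $\omega\in\Omega$, of total size $(1-\zeta)z$, and equal blocks $Z_j$ for the tuples $j$, of total size $\zeta z$. Write $y_\omega$ and $y_j$ for the block averages of the first column $y$ of $X$. Counting repeated elements with multiplicity, define
$$T(y)=\mathbb E_j\Big[y_j\Big(1-\sum_{\omega\in j}(1-y_\omega)\Big)\Big].$$

We construct an instance with $\Phi=(\zeta/r)T+\text{const}$. Between $Z_j$ and $Z_\omega$, let the entries of $H$ equal the multiplicity of $\omega$ in $j$ divided by $4r\,\#Z_\omega$. Let all other entries be zero. The row sums are $1/4$ on tuple blocks and $\zeta/(4(1-\zeta))$ on the other blocks. If $h$ has rows $(g_i,-g_i)$, then
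$$z\Phi=2y^THy+(4g-2H\mathbf 1)^Ty+\text{const}.$$
Choose $g$ so that $4g-2H\mathbf 1$ equals $-(r-1)/r$ on tuple blocks and zero elsewhere. Then $|g_i|\le1$, and $\Phi$ has the required form.

Take $\eta=\sigma$. By (B.2), an algorithm with gap $c_1\delta^4$ determines
$$\mathrm{val}=\max_y\Big(\frac{\kappa\zeta}{2r}T(y)-\beta\bar x^2\Big)$$
to within $O(c_1+\sigma)$.

If the formula is satisfiable, let $y$ indicate the good half of $\Omega$ and the tuples it contains. Then $T\ge p_1$ and $|\bar x|\le\zeta$, so $\mathrm{val}\ge\kappa\zeta p_1/(2r)-\beta\zeta^2$.

Suppose that the formula is unsatisfiable. For every $y$,
$$T(y)\le\mathbb E_j\max\Big(0,\,1-\sum_{\omega\in j}(1-y_\omega)\Big).$$
The right side is convex in $(y_\omega)$ and is at most $p_0$ at indicators of halves of $\Omega$. Every vector in $[0,1]^\Omega$ with mean $1/2$ is a convex combination of these indicators, so the same bound holds for it.

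In general the mean of $(y_\omega)$ differs from $1/2$ by at most $|\bar x|/2+\zeta$. Moving all coordinates in one direction to correct the mean, and using the uniformity of the tuple coordinates, gives $T(y)\le p_0+r(|\bar x|/2+\zeta)$. Maximizing over $\bar x$ yields $\mathrm{val}\le\kappa\zeta p_0/(2r)+M\zeta^2$.

For a sufficiently small fixed $\zeta$, the two cases are separated by a positive constant. If $c_1$ and $\varepsilon_0$ are small enough, the algorithm then decides SAT in randomized time $2^{O(v^\alpha)}$, a contradiction. ∎

### B.5 Proof of results in Section 3.4

**Lemma B.3.** *Let $0\preceq H\preceq I$ be $z\times z$, let $h\in\mathbb R^z$, and put $f(x)=x^THx+2h^Tx$. A randomized polynomial-time algorithm finds $x\in\{-1,1\}^z$ with*
$$\mathbb Ef(x)\ge\max_{\{-1,1\}^z}f-(1-2/\pi)z .$$

*Proof.* Maximize $f(m)+\operatorname{tr}H\Sigma$ over $m\in\mathbb R^z$ and $\Sigma\succeq0$ with $\Sigma_{ii}=1-m_i^2$. This is a semidefinite program in $m$ and $\Sigma+mm^T$, and its value is at least the maximum of $f$.

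Let $\theta=\sqrt{2/\pi}$ and let $g$ be standard normal. For $|a|<1$, define $t(a)$ by $\mathbb E\operatorname{sign}(g+t(a))=a$, and put
$$\chi(a)=\mathbb E\,g\operatorname{sign}(g+t(a))=\theta e^{-t(a)^2/2},\qquad\chi(\pm1)=0 .$$
Draw $\xi\sim N(0,\Sigma)$. With $s_i=\sqrt{\Sigma_{ii}}$, set $x_i=\operatorname{sign}(\xi_i/s_i+t(m_i))$ and $D_i=\chi(m_i)/s_i$. If $s_i=0$, set $x_i=m_i$ and $D_i=0$. Let $D=\operatorname{diag}(D_i)$.

The vector $x-m-D\xi$ is centered and uncorrelated with $\xi$. Writing $\|y\|_H^2=y^THy$, we get $\mathbb Ef(x)\ge f(m)+\mathbb E\|D\xi\|_H^2$. The expected loss is therefore at most
$$\mathbb E\big(\|\xi\|_H^2-\|D\xi\|_H^2\big)=\frac{\mathbb E\|\xi-\theta D\xi\|_H^2-\mathbb E\|\theta\xi-D\xi\|_H^2}{1-\theta^2}\le\sum_i\frac{\psi(m_i)^2}{1-\theta^2},$$
where $\psi(a)=\sqrt{1-a^2}-\theta\chi(a)$. It remains to show that $0\le\psi\le1-\theta^2$.

Differentiation gives $\chi''=-1/\chi$. The function $k(a)=\chi(a)-\theta(1-a^2)$ satisfies $k(0)=k'(0)=k(1)=0$. Its second derivative $2\theta-1/\chi$ is positive at zero and decreasing on $[0,1)$. So $k$ is first convex and then concave on $[0,1]$, and hence $k\ge0$. It follows that
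$$\psi''=\theta/\chi-(1-a^2)^{-3/2}\le0 .$$
Thus $\psi$ is even and concave, with $\psi(\pm1)=0$ and $\psi(0)=1-\theta^2$. ∎

*Proof of Theorem 3.4.* Let $\|u\|=1$ and $u^Tc\ge0$, and let $\mu\ge1-\varepsilon$ be the leading eigenvalue. The matrix $R=A-\mu uu^T$ satisfies $Ru=0$ and $\|R\|\le\varepsilon$. With $D(e)=1-(u^Te)^2/n$, this gives
$$\mu-(\mu+\varepsilon)D(e)\le Q_A(e)\le\mu-(\mu-\varepsilon)D(e). \tag{B.3}$$
The vector $y=\operatorname{sign}u$ minimizes $D$, and $D(y)\le D(c)\le\delta^2$. Hence $\operatorname{gap}(y)\le2\varepsilon\delta^2$, which is the upper bound in (a).

For (b), let $Z=\{i:\sqrt n|u_i|\le\sqrt\varepsilon\}$. Since $\|\sqrt n\,u-c\|^2\le(1+\delta^2)\delta^2n$, we have $\#Z\le(1+O(\sqrt\varepsilon))\delta^2n$.

Take a maximizer $e$ with $u^Te\ge0$. By (B.3), $D(e)\le2\delta^2$. Let $e'$ equal $e$ on $Z$ and $y$ elsewhere, and suppose that $e'$ and $e$ differ in $dn$ coordinates. Then $D(e)-D(e')\ge2\sqrt\varepsilon\,d$, and $|(e-e')^TR(e+e')|/n\le6\varepsilon\delta\sqrt d$. Therefore
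$$Q_A(e)-Q_A(e')\le6\varepsilon\delta\sqrt d-\sqrt\varepsilon\,d\le9\varepsilon^{3/2}\delta^2 .$$
At this cost we may fix the labels outside $Z$ to be those of $y$.

The submatrix $A_{ZZ}$ has norm at most $\varepsilon'=\varepsilon+\#Z/n$. Apply Lemma B.3 with $H=(A_{ZZ}+\varepsilon'I)/(2\varepsilon')$ and the linear term induced by the fixed labels. The further expected loss is at most $2\varepsilon'(1-2/\pi)\#Z/n$, which proves (b).

For the lower bounds we may assume $2\delta<\varepsilon$. Given a symmetric $z\times z$ matrix $H$ with $\|H\|\le1$, put $n=\lceil z/\delta^2\rceil$, $\sigma=z/n$, $c=\mathbf 1$ and
$$A=(J_{n-z}/n)\oplus(\varepsilon-2\delta)H .$$
Then $\|A-B\|\le\varepsilon-2\delta+\sqrt\sigma+\sigma<\varepsilon$ and $\sin\angle(u,c)=\sqrt\sigma\le\delta$. Also $\sigma\to\delta^2$ as $z\to\infty$, and
$$\max_eQ_A(e)=(1-\sigma)^2+(\varepsilon-2\delta)\,\sigma\max_{x\in\{-1,1\}^z}x^THx/z . \tag{B.4}$$

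For (a), let $-H$ be the adjacency matrix of a perfect matching, and add $t/n$ to every entry between the two blocks. For small $t>0$, the leading eigenvector is constant on each block, positive, and closer to $c$ than before. So $A$ stays in the class and $\operatorname{sign}u=\mathbf 1$. This vector gives $x^THx/z=-1$, while the maximum is $1$. The gap tends to $2(\varepsilon-2\delta)\sigma$ as $t\to0$.

For (c), we use [7, Theorem 3.1], which adapts [9]; the matrix constructed in its equation (6) is an orthogonal projector. By duality of the $2\to1$ and $\infty\to2$ norms, it gives the following statement. For every $\zeta>0$, given a rational orthogonal projector $\Pi$ on $\mathbb R^z$, it is NP-hard to distinguish between two cases:

- $\Pi x=x$ for some $x\in\{-1,1\}^z$;
- $\|\Pi x\|^2\le(2/\pi+\zeta)z$ for all $x\in\{-1,1\}^z$.

With $H=2\Pi-I$, the values (B.4) in these cases differ by at least $(2-4/\pi-2\zeta)(\varepsilon-2\delta)\sigma$. For small $\zeta$ and large $z$ this exceeds $a(\varepsilon-2\delta)\delta^2$, so an algorithm with that gap would distinguish them. ∎
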